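# A quadratic bound on the loss from exercising American options in case of errors in a time-homogeneous diffusion model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal stopping with finite maturity is considered. The stopping rule is computed in a time-homogeneous, uniformly elliptic diffusion model with smooth coefficients. The true process is an arbitrary Itô process whose covariance, drift and discount rate stay within distance $\varepsilon$ of those of the model. It is shown that the rule loses at most a constant times $\varepsilon^2$ against a holder who knows the true dynamics, and that this exponent cannot be improved. The bound holds in every dimension, provided that immediate stopping is not optimal in the model and that the payoff is semiconvex, piecewise smooth and satisfies an explicit nondegeneracy condition. Neither a margin condition nor regularity of the exercise boundary is assumed; a margin inequality is proved instead. Under restrictions on the dividend yields the result applies to basket puts, basket calls and max-calls. For these options, estimating a Black–Scholes covariance from $n$ returns causes an expected loss of order at most $1/n$.

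*AMS classification:* Primary 60G40; secondary 91G20, 62M05, 35R35.

*Key words and phrases:* American option, errors in the model, estimated volatility, margin condition, optimal stopping, rate of convergence, robustness.

## 1 Introduction

Let $(X_t)_{0\le t\le T}$ be an $\mathbb R^d$-valued process on a filtered probability space satisfying the usual conditions, for instance the vector of logarithmic asset prices under a pricing measure. Assume
$$dX_t=B_t\,dt+A_t^{1/2}dW_t,\qquad X_0=x_0, \tag{1}$$
where $W$ is a $d$-dimensional Wiener process for the given filtration. The covariance $A_t$, the drift $B_t$ and a discount rate $R_t$ are progressively measurable. An American option with payoff $g$ and maturity $T$ has the value
$$V=\sup_{\sigma}\mathbf E\,G_\sigma,\qquad G_t=D_t\,g(X_t),\qquad D_t=\exp\Big(-\int_0^tR_v\,dv\Big),$$
where $\sigma$ ranges over all stopping times with values in $[0,T]$.

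The holder does not know $A$, $B$ and $R$. She chooses or estimates functions $a,b,r$ on $\mathbb R^d$ and works with the model
$$d\bar X_t=b(\bar X_t)\,dt+a^{1/2}(\bar X_t)\,dW_t. \tag{2}$$
She computes the model price for time to maturity $s$,
$$u(s,x)=\sup_{\sigma\le s}\mathbf E_x\Big\{\exp\Big(-\int_0^\sigma r(\bar X_t)\,dt\Big)g(\bar X_\sigma)\Big\},$$
and exercises at time
$$\tau=\inf\{t\ge0:\ u(T-t,X_t)=g(X_t)\}. \tag{3}$$
Her loss is $V-\mathbf E\,G_\tau$.

Fromkorth and Kohler (2009) asked how robust the valuation of such options is against errors in the model. For Bermudan options they proved that regression-based Monte Carlo prices remain consistent when a Black–Scholes volatility is estimated, and they treated further models in Fromkorth and Kohler (2015). The dependence of prices on the model is also studied in El Karoui, Jeanblanc-Picqué and Shreve (1998), Ekström (2004) and Bartl and Wiesel (2023). An error of size $\varepsilon$ in the model typically changes the price by an amount of order $\varepsilon$. Less is known about the loss, although its size has been debated for a long time (see Longstaff, Santa-Clara and Schwartz (2001), Andersen and Andreasen (2001) and Rigby, Frey and Schlögl (2026)).

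Since $\tau$ solves a maximization problem, one may hope that the loss is of second order. The existing results in this direction need information about the solution of that problem. Ibáñez and Paraskevopoulos (2010) approximate the cost of a suboptimal rule by the squared displacement of an exercise boundary. Belomestny (2011) obtains fast rates for Bermudan options, and Christensen, Dexheimer and Strauch (2023) for scalar ergodic problems, both under an assumed margin condition. Serfaty and Serra (2018) prove differentiable dependence of the free boundary of an elliptic obstacle problem on the data, assuming that this boundary is regular. For options on several assets such assumptions are hard to verify. The free boundary may have singular points (cf. Figalli, Ros-Oton and Serra (2024)), and parts of the exercise region may appear or disappear when the model changes. For perpetual options this does produce losses of first order (Remark 2 below).

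In this article we show that for finite maturity the loss is of second order under conditions that can be checked from $g,a,b,r$, as long as the model does not prescribe immediate exercise. About the true dynamics we require only
$$|A_t-a(X_t)|+|B_t-b(X_t)|+|R_t-r(X_t)|\le\varepsilon\qquad(0\le t\le T). \tag{4}$$
The errors may depend on time, on the whole past and on further risk factors, and the stopping times competing with $\tau$ may use all of this information. We are not aware of an earlier second-order bound under (4), even for a put on one asset.

The idea of the proof is to compare all errors with a single one, namely a clock that runs at a slightly wrong speed. In a time-homogeneous model this error only changes the maturity. Inside the continuation region the price is a smooth function of the maturity, whatever the exercise boundary looks like, so the wrong clock causes a loss of second order. Lower bounds on the time derivative of $u$ then show that it dominates every error allowed by (4).

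Some of our tools are known. The use of the positivity of the time derivative goes back to work on the Stefan problem (Caffarelli (1978)). Lemma 1 uses standard arguments (cf. Krylov (1980), Jaillet, Lamberton and Lapeyre (1990) and Buckdahn, Cannarsa and Quincampoix (2010)). Lemma 5 is a coupling by change of measure as in Wang (2011).

### 1.1 Notation

The Euclidean norm of a vector or matrix is $|\cdot|$, and $M:N=\sum_{i,j}M_{ij}N_{ij}$. We write $\nabla f$ and $\nabla^2f$ for the gradient and Hessian in $x$, and $z^+=\max\{z,0\}$. The generator of the model, including discounting, is
$$\mathcal Lf=\tfrac12\,a:\nabla^2f+b\cdot\nabla f-rf .$$
For an open set $O$ with closure $\bar O$ and boundary $\partial O$ we set $O_\gamma=\{x:\operatorname{dist}(x,\mathbb R^d\setminus O)>\gamma\}$. The distance to the empty set is infinite.

Unless stated otherwise, $c,C,c_1,c_2,\dots$ are positive constants depending only on $d$, $T$ and the numbers $\kappa,L$ of Section 2. The values of $c$ and $C$ may change from line to line, and $y\lesssim z$ means $y\le Cz$.

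### 1.2 Outline

Section 2 states the general bound. Section 3 applies it to standard options and to estimated models, and shows that its order is exact. Section 4 contains the proofs.

## 2 Main results

Let $\kappa,L>0$. We use four assumptions.

**(A1)** The functions $a,b,r$ and their derivatives up to order five are bounded by $L$. The matrix $a(x)$ is symmetric with eigenvalues at least $\kappa$.

**(A2)** We have $0\le g\le L$, $g$ has Lipschitz constant $L$, and $g+L|x|^2/2$ is convex. There is an open set $O$ such that $g=0$ outside $\bar O$ and the derivatives of $g$ up to order five exist on $O$ and are bounded there by $L$. Every $x\in\partial O$ is a kink of $g$, i.e., there are $p_1,p_2\in\mathbb R^d$ with $|p_1-p_2|\ge\kappa$ and
$$g(x+z)\ge g(x)+\max\{p_1\cdot z,\ p_2\cdot z\}-L|z|^2/2\qquad(z\in\mathbb R^d).$$

**(A3)** If $x\in O$ and $|\mathcal Lg(x)|<\kappa$, then $|\nabla\mathcal Lg(x)|\ge\kappa$ and $\operatorname{dist}(x,\partial O)\ge\kappa$.

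**(A4)** $u(T,x_0)\ge g(x_0)+\kappa$.

For an option, $O$ is the union of the regions in which it is in the money and its payoff is smooth. For a smooth reward one takes $O=\mathbb R^d$. The function $\mathcal Lg$ is the instantaneous gain from waiting, and (A3) says that it vanishes only transversally and away from the kinks.

We call a stopping time $\sigma\le T$ *admissible* if $X_\sigma\in\bar O$ on $\{\sigma<T\}$. This only excludes giving up an option which is out of the money.

**Theorem 1.** *Assume (A1)–(A4). Let the true dynamics (1) satisfy (4) for some $\varepsilon\in[0,L]$, and define $\tau$ by (3).*

*a) Every admissible stopping time $\sigma$ satisfies*
$$\mathbf E\,G_\tau-\mathbf E\,G_\sigma\ \ge\ c_1\big(\mathbf E|\sigma-\tau|\big)^2-c_2\,\varepsilon^2 . \tag{5}$$
*In particular,*
$$V-\mathbf E\,G_\tau\le c_2\,\varepsilon^2. \tag{6}$$

*b) Let $\hat u$ be a measurable function with $|\hat u-u|\le\eta$ on $[0,T]\times\mathbb R^d$, and set*
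$$\hat\tau=T\wedge\inf\{t:\ X_t\in\bar O,\ \hat u(T-t,X_t)\le g(X_t)+\eta\}.$$
*Then $V-\mathbf E\,G_{\hat\tau}\le c_3(\eta+\varepsilon^2)$.*

Part b) covers the case in which the model price is only computed numerically.

**Remark 1.** For $\varepsilon=0$, (5) reads $(\mathbf E|\sigma-\tau|)^2\lesssim V-\mathbf E\,G_\sigma$. This is a margin inequality for all admissible stopping times, and here it is a conclusion rather than an assumption. For general $\varepsilon$, every admissible $\sigma$ which is optimal under the true dynamics satisfies $\mathbf E|\sigma-\tau|\lesssim\varepsilon$.

**Remark 2.** The bound (6) is false for $T=\infty$. Take the Black–Scholes model with rate $r>0$, variance $a=2r$ and no dividends. With $S=e^x$ let
$$g=\max\{0,\ 2-S,\ 1-S/4\}.$$
Then (A1)–(A3) hold. We have $\mathcal L(1/S)=0$ and $g\le1/S$, with equality exactly at $S=1$ and $S=2$. Hence the perpetual price is $1/S$ for $S\ge1$, and for $S_0>2$ the rule (3) stops at the level $2$. Let the true variance be $(1+\varepsilon)a$ and put $\gamma=1/(1+\varepsilon)$. Stopping at a level $\ell<S_0$ then has expected discount factor $(\ell/S_0)^\gamma$. So waiting for the level $1$ is better by $S_0^{-\gamma}(1-2^{\gamma-1})$, which is of order $\varepsilon$.

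**Remark 3.** Suppose that $|R_t|\le 2L$, but that (4) holds only with probability $1-\pi$. From the first time at which (4) fails, replace the true coefficients by those of the model. The new process satisfies (4) and coincides with $X$ with probability at least $1-\pi$. Since $G$ is bounded, (6) gives $V-\mathbf E\,G_\tau\lesssim\varepsilon^2+\pi$.

The theorem also identifies the error of the price up to second order.

**Corollary 1.** *Under the assumptions of Theorem 1 with $\varepsilon\le\kappa/2$,*
$$0\le V-u(T,x_0)-\mathbf E\int_0^\tau D_t\Big\{\tfrac12(A_t-a):\nabla^2u+(B_t-b)\cdot\nabla u-(R_t-r)u\Big\}dt\le c_2\,\varepsilon^2,$$
*where $a,b,r$ are evaluated at $X_t$, and $u$ and its derivatives at $(T-t,X_t)$.*

**Proof.** By Lemma 1 c) below and Itô's formula, the sum of $u(T,x_0)$ and the expected integral equals $\mathbf E\,G_\tau$. Now apply (6). $\square$

## 3 Application in option pricing

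Consider $d$ assets with prices $S_i=e^{x_i}$, a constant interest rate $r>0$, constant dividend yields $q_i\ge0$ and a local covariance function $a$ as in (A1). The drift of the model is
$$b_i(x)=r-q_i-a_{ii}(x)/2 .$$
For constant $a$ this is the multivariate Black–Scholes model. Let $K>0$ be a strike and $\alpha_1,\dots,\alpha_d>0$ be weights. We treat the following options.

1. The basket put $g=(K-\sum_i\alpha_iS_i)^+$, where either $q_i<r$ for all $i$ or $q_i>r$ for all $i$.
2. The basket call $g=(\sum_i\alpha_iS_i-K)^+$, where either $0<q_i<r$ for all $i$ or $q_i>r$ for all $i$.
3. The max-call $g=(\max_iS_i-K)^+$, where $q_i>r$ for all $i$.

In the next theorem the constants may also depend on $r$, $q$, $K$, $\alpha$, $x_0$ and a lower bound on $u(T,x_0)-g(x_0)$.

**Theorem 2.** *Consider one of these options and assume $u(T,x_0)>g(x_0)$.*

*a) For all true dynamics satisfying (4) with $\varepsilon\le1$, inequality (6) holds. Inequality (5) holds for every stopping time $\sigma\le T$ with $g(X_\sigma)>0$ on $\{\sigma<T\}$.*

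*b) Let the model above be the true one. Let $\hat a_n$ be an estimate of $a$ which is independent of $W$ and satisfies the bounds of (A1). Let $\tau_n$ be the rule (3) computed with $\hat a_n$ in place of $a$. Then*
$$V-\mathbf E\{G_{\tau_n}\,|\,\hat a_n\}\le c_4\sup_x|\hat a_n(x)-a(x)|^2 .$$

*c) Consider the put in the Black–Scholes model with $d=1$, $\alpha_1=1$ and $q_1=0$. Let the true market be the Black–Scholes model with the same interest rate and variance $(1+\varepsilon)a$. Then $V-\mathbf E\,G_\tau\ge c_5\,\varepsilon^2$ for all sufficiently small $\varepsilon>0$.*

**Remark 4.** In the Black–Scholes model let $\hat a_n$ be the empirical covariance matrix of $n$ past logarithmic returns over unit periods. Truncate its eigenvalues to a fixed compact subinterval of $(0,\infty)$ which contains those of $a$. Then $\mathbf E|\hat a_n-a|^2=O(1/n)$, so b) yields $V-\mathbf E\,G_{\tau_n}=O(1/n)$.

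**Remark 5.** Our assumptions exclude time-dependent or degenerate models and markets with jumps. They also exclude options for which $\mathcal Lg$ vanishes at a kink, such as the put with $q_1=r$, and options whose kinks become arbitrarily flat, such as the put on the minimum of several assets. We make no claim in these cases.

## 4 Proofs

In Sections 4.1 and 4.2 we assume (A1)–(A4) and $0<s\le2T$. We abbreviate
$$w=u-g,\qquad\theta=\partial_su,\qquad\mu=\theta-\mathcal Lu,\qquad m=\mathcal Lg\ \text{ on }O,$$
where $\theta$ is the right derivative.

We use the basic facts of optimal stopping (Krylov (1980), Chapter 3, or Peskir and Shiryaev (2006)). In the model, the first entrance into $\{w=0\}$ is optimal. The discounted price process is a supermartingale, and it is a martingale up to this entrance. Hence $u$ solves $\partial_su=\mathcal Lu$ on the open set $\{w>0\}$. By interior regularity and time-homogeneity, so does $\theta$.

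By (A4), $g$ does not vanish identically. Therefore $u(s,\cdot)>0$, and
$$w(s,x)=0\quad\text{implies}\quad x\in\bar O. \tag{7}$$

### 4.1 Preliminaries to the proof of Theorem 1

The first lemma collects regularity properties of the model price.

**Lemma 1.**

*a) $u$ is nondecreasing in $s$ and Lipschitz in $(\sqrt s,x)$ with constant $C$. In particular $0\le w\lesssim\sqrt s$ and $0\le\theta\lesssim s^{-1/2}$.*

*b) $\partial_s^2u\ge-Cs^{-3/2}$ in the sense of distributions, for each $x$.*

*c) The generalized derivative $\nabla^2u$ is a function. Almost everywhere $|\nabla^2u|\lesssim1+\theta$ and $\mu\ge0$. On $\{w>0\}$ we have $\mu=0$.*

*d) $w(s,x')\le2w(s,x)+C|x-x'|^2/\sqrt s$ for all $x,x'$.*

*e) $w+|\nabla w|+|\nabla^2w|\lesssim\sqrt s+|m|$ almost everywhere on $(0,2T]\times O_{\kappa/4}$.*

**Proof.** Monotonicity is clear. For $0\le y\le\sqrt{2T}$ let $Y$ solve
$$dY_t=y^2b(Y_t)\,dt+y\,a^{1/2}(Y_t)\,dW_t,\qquad Y_0=x,$$
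on $[0,1]$, and put $M_t=\exp(-y^2\int_0^tr(Y_v)\,dv)$. By Brownian scaling, $u(y^2,x)$ is the supremum of $\mathbf E\{M_\sigma g(Y_\sigma)\}$ over the stopping times $\sigma\le1$ of $W$. This family of stopping times does not depend on $(y,x)$.

In each of the norms $(\mathbf E\sup_t|\cdot|^p)^{1/p}$, the processes $Y$ and $M$ are twice differentiable in $(y,x)$ with bounded derivatives (Krylov (1980), Section 2.8). Moreover $Y-x$, $M-1$ and their first two derivatives in $x$ are $O(y)$ in these norms.

Let $g_k\to g$ be mollifications, fix $\sigma$ and set $F_k(y,x)=\mathbf E\{M_\sigma g_k(Y_\sigma)\}$. The functions $g_k$ and $\nabla g_k$ are uniformly bounded, and $\nabla^2g_k$ is uniformly bounded from below. By the chain rule, $F_k$ has bounded first derivatives, and its Hessian in $(y,x)$ is bounded from below by $-C$. Lipschitz and semiconvexity bounds are preserved under limits and suprema, so they hold for $\phi(y,x)=u(y^2,x)$. This gives a). It also gives b), because $\partial_s^2u=(\partial_y^2\phi-\partial_y\phi/y)/(4y^2)$.

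The supermartingale property gives $\theta-\mathcal Lu\ge0$ in the sense of distributions. Thus $\nabla^2u$ is a matrix of measures which is bounded from below by $-C$ and satisfies $a:\nabla^2u\le2\theta+C$. Ellipticity yields c).

By a), c) and the semiconvexity of $g$, the function $w(s,\cdot)$ is semiconcave with constant $C/\sqrt s$. So
$$w(s,x+z)+w(s,x-z)\le2w(s,x)+C|z|^2/\sqrt s,$$
and d) follows from $w\ge0$.

To prove e), let $x\in O_{\kappa/4}$. For large $k$ and all $z\in\mathbb R^d$ we have
$$|\nabla g_k(z)-\nabla g_k(x)|\le C|z-x|,\qquad\nabla^2g_k(z)\ge\nabla^2g_k(x)-C|z-x|\,\mathrm{Id}. \tag{8}$$
For $|z-x|\le\kappa/8$ this follows from smoothness on $O$, and otherwise from the global bounds. Inserting (8) with $z=Y_\sigma$ into the chain rule shows that, on $O_{\kappa/4}$, the gradient of $F_k(y,\cdot)-g_k$ is $O(y)$ and its Hessian is bounded from below by $-Cy$. Consequently
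$$|\nabla w|\lesssim\sqrt s,\qquad\nabla^2w\ge-C\sqrt s\,\mathrm{Id}\qquad\text{on }O_{\kappa/4}.$$
Since $\mathcal Lw=\theta-\mu-m\le\theta+|m|$, it remains to show $\theta(s,x)\lesssim\sqrt s+|m(x)|$.

Let $P_s$ be the semigroup generated by $\mathcal L$, and put $f(z)=|m(x)|+C|z-x|$. By (8), $\mathcal Lg_k\ge-f-o(1)$. Itô's formula and $k\to\infty$ show that the discounted payoff plus the discounted integral of $f$ is a submartingale in the model. Hence
$$w(h,\cdot)\le P_hg-g+\int_0^hP_tf\,dt.$$
Splitting a stopping time at $s$ gives $u(s+h,x)\le u(s,x)+P_s[w(h,\cdot)](x)$. Therefore
$$\theta(s,x)\le\partial_sP_sg(x)+P_sf(x).$$
The last term is $\lesssim|m(x)|+\sqrt s$. Using a cutoff function, write $g=g'+g''$, where $g'$ has bounded derivatives up to order three and $g''=0$ within distance $\kappa/8$ of $x$. Then $\partial_sP_sg'(x)=P_s\mathcal Lg'(x)=m(x)+O(\sqrt s)$. The kernel of $P_s$ satisfies
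$$|\partial_sp_s(x,z)|\lesssim s^{-1-d/2}e^{-c|x-z|^2/s}$$
(Friedman (1964), Chapters 1 and 9), so $\partial_sP_sg''(x)=O(\sqrt s)$. $\square$

Next we show that $\theta$ is large wherever waiting is not clearly costly.

**Lemma 2.** *a) There is $c_6$ such that $\operatorname{dist}(x,\partial O)\le c_6\sqrt s$ implies $w(s,x)\ge c\sqrt s$ and $\theta(s,x)\ge c/\sqrt s$.*

*b) For every $\gamma>0$ there is $C_\gamma\ge1$, depending only on $\gamma,d,T,\kappa,L$, such that on $(0,2T]\times O$*
$$m^+\le\gamma+C_\gamma\,\theta\qquad\text{and}\qquad\sqrt s\le\gamma+C_\gamma(\theta+|m|).$$

**Proof.** We first show that for each $\lambda>0$ there is $c(\lambda)>0$ such that
$$w(s/2,x)\ge\lambda\sqrt s\quad\text{implies}\quad\theta(s,x)\ge c(\lambda)/\sqrt s. \tag{9}$$
Choose $s_0<s_1<s/2$ with $w(s_0,x)=\lambda\sqrt s/4$ and $w(s_1,x)=\lambda\sqrt s/2$. By Lemma 1 a) we have $s_1-s_0\ge c\lambda^2s$, and $w>0$ on $[s_0,\infty)\times U$, where $U$ is the ball of radius $c\lambda\sqrt s$ around $x$. On this cylinder $\theta$ is a nonnegative solution of $\partial_s\theta=\mathcal L\theta$. By the mean value theorem, $\theta(s_2,x)\ge\lambda/\sqrt s$ for some $s_2\in(s_1,s/2)$. The parabolic Harnack inequality (Krylov and Safonov (1981)) at scale $\sqrt s$ gives $\theta(s_2,x)\le C(\lambda)\theta(s,x)$. This proves (9).

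a) Let $z\in\partial O$ and start the model at $z$. The Burkholder–Davis–Gundy inequality gives $\mathbf E|(p_1-p_2)\cdot(\bar X_s-z)|\ge c\sqrt s-Cs$. By the kink inequality in (A2), waiting until time $s$ therefore gains at least $c\sqrt s-Cs$. As $w$ is nondecreasing in $s$, we get $w(s,z)\ge c\sqrt s$ for all $s\le2T$. Lipschitz continuity gives $w(s/2,x)\ge c\sqrt s$ for $|x-z|\le c_6\sqrt s$. Now use (9).

b) For the first inequality let $m(x)>\gamma$. We must show $\theta(s,x)\ge c(\gamma)$. By a) we may assume $\operatorname{dist}(x,\partial O)>c_6\sqrt s$. Then a ball $U$ of radius $c(\gamma)\sqrt s$ around $x$ lies in $O\cap\{m\ge\gamma/2\}$. Let $U'$ be the concentric ball of half the radius.

By Dynkin's formula, $w(h,\cdot)\ge\gamma h/4$ on $U'$ for all small $h$. In particular, the optimal rule does not stop in $U'$ before maturity. By scaling and the support theorem (Bass (1998), Section I.8), $\bar X$ stays in $U'$ up to time $s$ with probability at least $c(\gamma)$. On this event we can extend the optimal rule for maturity $s$ by a period of length $h$. So $u(s+h,x)-u(s,x)\ge c(\gamma)h$ for small $h$, as required.

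For the second inequality we may assume $s>\gamma^2$ and $|m(x)|<\gamma'$, where $\gamma'\le\kappa$ will be chosen in dependence on $\gamma$. By (A3), $|\nabla m(x)|\ge\kappa$ and $\operatorname{dist}(x,\partial O)\ge\kappa$. Consider the rule that waits until time $h$ and continues until $2h$ if and only if $\nabla m(x)\cdot(\bar X_h-x)>0$, but stops as soon as $|\bar X_t-x|=\kappa/2$. The last event has probability $O(h)$. Dynkin's formula and a Taylor expansion of $m$ give
$$w(2h,x)\ge h\,\mathbf E\big(\nabla m(x)\cdot(\bar X_h-x)\big)^+-C\gamma'h-Ch^2\ge ch^{3/2}-C\gamma'h-Ch^2 .$$
Choose first $h\le\gamma^2/4$ and then $\gamma'$ small. Then $w(s/2,x)\ge c(\gamma)$, and (9) yields $\theta(s,x)\ge c(\gamma)$. $\square$

We now turn to the true process and assume $\varepsilon\le\kappa/2$. For a function $f(s,x)$ we write
$$f_t=f(T-t,X_t)\qquad\text{and}\qquad f^{\delta}(s,x)=f((1+\delta)s,x).$$
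Let $f$ be bounded and continuous, with bounded gradient and with generalized derivatives $\partial_sf$ and $\nabla^2f$ of order $s^{-1/2}$. Since $X$ is uniformly elliptic, it spends no time in Lebesgue null sets of $[0,T]\times\mathbb R^d$, and Itô's formula applies to $f$ (Krylov (1980), Sections 2.3 and 2.10). By (4), for stopping times $\rho\le\rho'\le T$,
$$\Big|\mathbf E\Big\{D_{\rho'}f_{\rho'}-D_\rho f_\rho-\int_\rho^{\rho'}D_t(\mathcal Lf-\partial_sf)_t\,dt\Big\}\Big|\le\varepsilon\,\mathbf E\int_\rho^{\rho'}D_t\big(|f|+|\nabla f|+|\nabla^2f|\big)_t\,dt. \tag{10}$$
We use $c\le D_t\le C$ without further mention. Time-homogeneity enters through the identity
$$(\mathcal L-\partial_s)u^{\delta}=-\mu^{\delta}-\delta\,\theta^{\delta}\qquad(|\delta|\le1/2). \tag{11}$$

Below, $c_*$ and $\delta_0$ are sufficiently small constants, and
$$0<\delta\le\delta_0,\qquad\varepsilon\le c_*\delta. \tag{12}$$
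The next lemma shows that the wrong clock controls the whole error term in (10).

**Lemma 3.** *Assume (12). Let $\rho\le\rho'\le T$ be stopping times with $\rho$ admissible. Set*
$$I=\mathbf E\int_\rho^{\rho'}(1+\theta_t)\,dt,\qquad\Lambda=\delta^2+\mathbf E\Big\{w^{\delta}_\rho+w_{\rho'}+\int_\rho^{\rho'}\mu_t\,dt\Big\}.$$
*Then $\delta I\lesssim\Lambda$.*

**Proof.** Note that $I<\infty$ and $w\le w^\delta$. Put $N=(\Lambda+\varepsilon I)/\delta$ and
$$\zeta=\rho'\wedge\inf\{t\ge\rho:X_t\notin O\}.$$

*Step 1: changing the clock.* Let $f=u^\delta-u$, so that $0\le f\le w^\delta$. By (11), $(\mathcal L-\partial_s)f\le\mu-\delta\theta^\delta$. By Lemma 1,
$$|f|+|\nabla f|+|\nabla^2f|\lesssim1+\theta+\theta^\delta\qquad\text{and}\qquad\theta^\delta\ge\theta-C\delta/\sqrt s.$$
For small $c_*$ this gives
$$(\mathcal L-\partial_s)f+\varepsilon\big(|f|+|\nabla f|+|\nabla^2f|\big)\le\mu-\frac\delta2\,\theta+C\varepsilon+\frac{C\delta^2}{\sqrt s}.$$
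Applying (10) on $[\rho,\rho']$ and on $[\rho,\zeta]$, we obtain
$$\delta\,\mathbf E\int_\rho^{\rho'}\theta_t\,dt+\mathbf Ef_\zeta\lesssim\delta N.$$

On $\{\zeta<\rho'\}$ we have $X_\zeta\in\partial O$, because $\rho$ is admissible. There Lemma 2 a) gives $f_\zeta\ge c\delta\sqrt{T-\zeta}$, while $\rho'-\zeta$ and $w_\zeta$ are both $\lesssim\sqrt{T-\zeta}$. On the complement, $w_\zeta=w_{\rho'}$. Hence
$$\mathbf E\int_\rho^{\rho'}\theta_t\,dt+\mathbf E\{\rho'-\zeta\}+\mathbf E\,w_\zeta\lesssim N. \tag{13}$$

*Step 2: balancing gains and costs of waiting.* On $[\rho,\zeta)$ the process stays in $O$, where $g$ has bounded derivatives and $(\mathcal L-\partial_s)w=-\mu-m$. After localization, (10) applies to $w$ on $[\rho,\zeta]$. Together with (13) it gives
$$-\mathbf E\int_\rho^\zeta D_t\,m(X_t)\,dt\lesssim\mathbf E\,w_\zeta+\Lambda+\varepsilon I\lesssim N.$$
Since $|m|=-m+2m^+$, Lemma 2 b) and (13) imply, for every $\gamma'>0$,
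$$\mathbf E\int_\rho^\zeta|m(X_t)|\,dt\lesssim\gamma'I+C_{\gamma'}N. \tag{14}$$

*Step 3: the zeros of $m$.* Let $0\le\chi\le1$ be a smooth function with support in $O_{\kappa/2}$, equal to one on $O_{7\kappa/8}$, whose first two derivatives are bounded by $C$. Set
$$x'=x+\delta\chi(x)\nabla m(x),\qquad\psi(s,x)=w(s,x')-w(s,x).$$
For small $\delta_0$ the map $x\mapsto x'$ is a $C^2$ diffeomorphism. The function $\psi$ vanishes outside $O_{\kappa/2}$. For $x\in O_{\kappa/2}$ the segment from $2x-x'$ to $x'$ lies in $O_{\kappa/4}$, where $\nabla^2w$ is bounded by Lemma 1 e). So $\psi$, $\nabla\psi$ and $\nabla^2\psi$ are bounded, and the argument for Lemma 1 d) gives
$$|\psi|\le w+C\delta^2.$$

For $x\in O_{\kappa/2}$, the chain rule shows that $\mathcal L-\partial_s$ applied to $(s,x)\mapsto w(s,x')$ equals
$$-\mu(s,x')-m(x')+O\big(\delta\,(w+|\nabla w|+|\nabla^2w|)(s,x')\big).$$
Moreover $m(x')=m(x)+\delta\chi|\nabla m|^2+O(\delta^2)$. By Lemma 1 e) we get, almost everywhere on $(0,T]\times O$,
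$$(\mathcal L-\partial_s)\psi\le\mu-\delta\chi|\nabla m|^2+C\delta\big(\delta+\sqrt s+|m|\big).$$

Apply (10) to $\psi$ on $[\rho,\zeta]$. As $\psi_\zeta=0$ on $\{\zeta<\rho'\}$, both boundary terms are $\lesssim\Lambda$ in absolute value. By (A3), $1\lesssim\chi|\nabla m|^2+|m|$ on $O$. Therefore
$$\mathbf E\{\zeta-\rho\}\lesssim N+\mathbf E\int_\rho^\zeta\big(\sqrt{T-t}+|m(X_t)|\big)\,dt. \tag{15}$$

*Step 4: conclusion.* We combine (13), (14), (15) and the second inequality of Lemma 2 b). For all $\gamma,\gamma'>0$,
$$I\le C\gamma I+CC_\gamma\big(\gamma'I+C_{\gamma'}N\big).$$
Choosing first $\gamma$ and then $\gamma'$ small gives $I\le CN\le C\Lambda/\delta+Cc_*I$. For small $c_*$ the assertion follows. $\square$

It remains to bound the term $\mathbf E\,w^\delta_\rho$ in $\Lambda$. Let
$$H=(w^\delta-2w)^+ ,$$
so that $0\le H\le u^\delta-u\lesssim\delta$. We first estimate $H$ along the model process.

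**Lemma 4.** *Let $0<\delta\le\delta_0$, and let $\bar X$ solve (2) with $\bar X_0=x_0$ on any filtered probability space. Let $\rho\le T$ be a stopping time such that $w(T-t,\bar X_t)>0$ for $t<\rho$. Then $\mathbf E\,H(T-\rho,\bar X_\rho)\lesssim\delta^2$.*

**Proof.** Consider the second difference
$$F=u^{\delta}-2u+u^{-\delta}=w^\delta-2w+w^{-\delta}.$$
By Lemma 1 b), $F\ge-C\delta^2$. Since $w^{-\delta}\ge0$, it follows that $H\le F+C\delta^2$.

On $\{w>0\}$ we have $\mu=0$, so (11) and Lemma 1 b) give
$$(\mathcal L-\partial_s)F=-\mu^\delta-\mu^{-\delta}-\delta(\theta^\delta-\theta^{-\delta})\le C\delta^2/\sqrt s .$$
By (10) with $\varepsilon=0$, the discounted expectation of $F(T-\rho,\bar X_\rho)$ is at most $F(T,x_0)+C\delta^2$.

By (A4) and Lemma 1 a), $w>0$ on a neighbourhood of $(T,x_0)$ of size $c$. Interior Schauder estimates bound $\partial_s^2u$ on a smaller neighbourhood. Thus $F(T,x_0)\lesssim\delta^2$, and the assertion follows. $\square$

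The last lemma provides a model process close to $X$. Because of the factor $s^{-1/2}$ in Lemma 1 d), the two processes have to approach each other near maturity.

**Lemma 5.** *Assume (12) and put $T_\delta=T-\delta^2$. There is a continuous adapted process $(\bar X_t)_{t\le T_\delta}$ with the following properties.*

*a) The random variable $\xi=\sup_{t\le T_\delta}|X_t-\bar X_t|^2/\sqrt{T-t}$ satisfies $\mathbf E\,\xi\lesssim\varepsilon^2$.*

*b) If $\rho\le T_\delta$ is a stopping time with $w(T-t,\bar X_t)>0$ for $t<\rho$, then $\mathbf E\,H(T-\rho,\bar X_\rho)\lesssim\delta^2$.*

**Proof.** Let $\bar X_0=x_0$ and
$$d\bar X_t=b(\bar X_t)\,dt+a^{1/2}(\bar X_t)\,dW_t+Z_t\,dt,\qquad Z_t=\frac{X_t-\bar X_t}{T-t}.$$
This equation has Lipschitz coefficients on $[0,T_\delta]$. We have
$$dZ_t=\frac{B_t-b(\bar X_t)}{T-t}\,dt+\frac{A_t^{1/2}-a^{1/2}(\bar X_t)}{T-t}\,dW_t .$$
Both coefficients are $\lesssim\varepsilon/(T-t)+|Z_t|$. The inequalities of Doob and Gronwall give
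$$\mathbf E\sup_{v\le t}|Z_v|^2\lesssim\varepsilon^2/(T-t). \tag{16}$$
Now $\xi=\sup_t(T-t)^{3/2}|Z_t|^2$. Summing (16) over the intervals $2^{-k-1}T\le T-t\le2^{-k}T$ gives $\mathbf E\,\xi\lesssim\varepsilon^2\sum_k2^{-k/2}$, which is a).

The coefficients of $Z$ are also bounded by $C/\delta^2$, so $\sup_t|Z_t|$ has Gaussian tails. Hence Novikov's condition holds on short intervals, and Girsanov's theorem applies (Karatzas and Shreve (1991), Corollary 3.5.14). There is an equivalent measure $\bar{\mathbf P}$ under which $W_t+\int_0^ta^{-1/2}(\bar X_v)Z_v\,dv$ is a Wiener process, so that $\bar X$ solves (2). By (16) and (12), the relative entropy of $\mathbf P$ with respect to $\bar{\mathbf P}$ is
$$\mathcal K=\frac12\,\mathbf E\int_0^{T_\delta}|a^{-1/2}(\bar X_t)Z_t|^2dt\lesssim\varepsilon^2\log(T/\delta^2)\lesssim\delta .$$
For a random variable $Y$ with values in $[0,1]$, the variational inequality for the entropy gives
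$$\mathbf E\,Y\le\mathcal K+\log\bar{\mathbf E}\,e^Y\le\mathcal K+2\,\bar{\mathbf E}\,Y.$$
Take $Y=H(T-\rho,\bar X_\rho)/(C\delta)$ and apply Lemma 4 under $\bar{\mathbf P}$. This proves b). $\square$

### 4.2 Proof of Theorem 1

Since $G$ is bounded, all assertions are trivial for $\varepsilon>c_*\delta_0$, after enlarging $c_2$ and $c_3$. So let $\delta$ satisfy (12), and let $\sigma$ be admissible. By (7), $\tau$ is admissible too. Set
$$J=\mathbf E\int_{\sigma\wedge\tau}^{\sigma\vee\tau}(1+\theta_t)\,dt,\qquad\Lambda_0=\mathbf E\Big\{w_\sigma+\int_\tau^{\sigma\vee\tau}\mu_t\,dt\Big\}.$$
We have $G_t=D_t(u_t-w_t)$, $w_\tau=0$ and $\mu_t=0$ for $t<\tau$. Apply (10) to $u$ on $[\sigma\wedge\tau,\tau]$ and on $[\tau,\sigma\vee\tau]$. With Lemma 1 c) this gives
$$c\Lambda_0-C\varepsilon J\ \le\ \mathbf E\,G_\tau-\mathbf E\,G_\sigma\ \le\ C\Lambda_0+C\varepsilon J. \tag{17}$$

The main step is to show
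$$\delta J\lesssim\Lambda_0+\delta^2. \tag{18}$$
Take $\bar X$ and $\xi$ from Lemma 5. Let $\bar\tau$ be the first time $t\le T_\delta$ with $w(T-t,\bar X_t)=0$, and $\bar\tau=\infty$ if there is none. Set
$$\rho_0=\sigma\wedge\tau\wedge\bar\tau\wedge T_\delta,\qquad E=\{\rho_0<T_\delta,\ X_{\rho_0}\in\bar O\},$$
and write $s=T-\rho_0$, $x=X_{\rho_0}$ and $\bar x=\bar X_{\rho_0}$.

Outside $E$ there are two possibilities. In the first, $\sqrt s=\delta$. In the second, $\rho_0<T_\delta$ and $x\notin\bar O$. Then admissibility of $\sigma$ and $\tau$ forces $\rho_0=\bar\tau$, so $w(s,\bar x)=0$ and $\bar x\in\bar O$ by (7). The segment from $\bar x$ to $x$ therefore contains a point $z\in\partial O$. Lemma 2 a) and Lemma 1 d) give $\sqrt s\lesssim w(s,z)\lesssim\xi$. In both cases
$$\int_{\rho_0}^T(1+\theta_t)\,dt\lesssim\sqrt s\lesssim\delta+\xi\qquad\text{outside }E. \tag{19}$$

Define $(\rho,\rho')=(\rho_0,\sigma\vee\tau)$ on $E$ and $(\rho,\rho')=(T,T)$ outside $E$. These are stopping times, because $E$ is determined at time $\rho_0$, and $\rho$ is admissible. Let $I$ and $\Lambda$ be as in Lemma 3. By (19) and Lemma 5 a),
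$$J\le I+C\delta.$$

On $E$, Lemma 1 d) and the definition of $H$ give
$$w^\delta(s,x)\le2w^\delta(s,\bar x)+C\xi\le2H(s,\bar x)+4w(s,\bar x)+C\xi .$$
If $\rho_0=\bar\tau$, then $w(s,\bar x)=0$. Otherwise $\rho_0=\sigma\wedge\tau$, and
$$w(s,\bar x)\le2w_{\sigma\wedge\tau}+C\xi\le2w_\sigma+C\xi.$$
Outside $E$ we have $w^\delta_\rho=0$. So Lemma 5, applied with $\rho_0$, yields $\mathbf E\,w^\delta_\rho\lesssim\Lambda_0+\delta^2$. Furthermore $w_{\rho'}\le w_\sigma$ and $\int_\rho^{\rho'}\mu_t\,dt\le\int_\tau^{\sigma\vee\tau}\mu_t\,dt$. Thus $\Lambda\lesssim\Lambda_0+\delta^2$, and Lemma 3 proves (18).

To prove a), put $\ell=\mathbf E|\sigma-\tau|$, so that $\ell\le\min\{J,T\}$. Insert (18) into the left inequality of (17) and decrease $c_*$ if necessary. We get
$$\mathbf E\,G_\tau-\mathbf E\,G_\sigma\ge c_7\,\delta\,\ell-c_8\,\delta^2$$
for every $\delta$ satisfying (12). Choose
$$\delta=\max\{\varepsilon/c_*,\ c_9\ell\},\qquad c_9=\min\{c_7/(2c_8),\ \delta_0/T\}.$$
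Then the right-hand side is at least $c_7c_9\ell^2/2-c_8\varepsilon^2/c_*^2$. This is (5). (If $\varepsilon=\ell=0$, there is nothing to prove.)

An arbitrary stopping time becomes admissible if we replace it by $T$ on $\{g(X_\sigma)=0\}$. As $g\ge0$, this does not decrease the payoff. So (5) implies (6).

To prove b), note that $\hat\tau\le\tau$ by (7). By continuity of $X$ and $w$, the stopping time $\hat\tau$ is admissible and $w_{\hat\tau}\le2\eta$. Thus $\Lambda_0\le2\eta$ for $\sigma=\hat\tau$. If $\varepsilon>0$, then (18) with $\delta=\varepsilon/c_*$ gives $\varepsilon J\lesssim\eta+\varepsilon^2$. The right inequality of (17) and (6) now give the assertion. $\square$

For later use we record a first-order bound. Applying (10) to $u$ on $[0,\sigma]$ and on $[0,\tau]$ gives, without using (A4),
$$|V-u(T,x_0)|\lesssim\varepsilon. \tag{20}$$

### 4.3 Preliminaries to the proof of Theorem 2

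Calls are unbounded, so we change the numeraire. Put $\omega=1$ for the put and $\omega=1+\sum_iS_i$ for the calls. Define
$$\tilde g=g/\omega,\qquad\tilde{\mathcal L}f=\mathcal L(\omega f)/\omega .$$
The operator $\tilde{\mathcal L}$ belongs to the model with covariance $a$, drift $b+a\nabla\log\omega$ and discount rate $-\mathcal L\omega/\omega$.

**Lemma 6.** *For each of the three options, this model and the payoff $\tilde g$ satisfy (A1)–(A3). The new constants depend on the function $a$ only through its bounds in (A1).*

**Proof.** The functions $S_i/\omega$ and $1/\omega$ have bounded derivatives of every order in the case of the calls. This gives (A1).

Write $\Pi=\sum_i\alpha_iS_i$ and $\Pi_q=\sum_iq_i\alpha_iS_i$. Take $O=\{\Pi<K\}$ for the put and $O=\{\Pi>K\}$ for the basket call. For the max-call let $O$ be the set on which one $S_i$ is strictly larger than $K$ and than all other prices.

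In each case $\tilde g$ is the maximum of zero and finitely many smooth functions. These functions and their derivatives are bounded within distance one of $O$. Hence $\tilde g$ is bounded, Lipschitz and semiconvex. At a point of $\partial O$ the maximum is attained twice. For baskets the two gradients differ, up to sign, by $(\alpha_iS_i)_i/\omega$, where $\Pi=K$. For the max-call their difference has a component of size $\max_iS_i/\omega$, where $\max_iS_i\ge K$. Both differences are bounded away from zero, so (A2) holds.

Since $\mathcal L1=-r$ and $\mathcal LS_i=-q_iS_i$, the function $\tilde m=\tilde{\mathcal L}\tilde g$ on $O$ equals
$$\Pi_q-rK,\qquad(rK-\Pi_q)/\omega,\qquad(rK-q_iS_i)/\omega$$
in the three cases, where in the last one $S_i$ is the largest price. For the put with all $q_i<r$, and for the calls with all $q_i>r$, we have $\tilde m\le-c$ on $O$. Then (A3) is trivial.

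In the two remaining cases, $\Pi_q$ is arbitrarily close to $rK$ when $|\tilde m|$ is small. For the call this holds because $\omega\lesssim\Pi_q$ on $O$. Now $\Pi$ lies between $\Pi_q/\max_iq_i$ and $\Pi_q/\min_iq_i$, so $\Pi/K$ is bounded away from one. As $\log\Pi$ is Lipschitz, the distance to $\partial O$ is bounded from below. Finally, the derivative of $\tilde m$ in the direction $(1,\dots,1)$ is $\pm\Pi_q/\omega+O(|\tilde m|)$, which is bounded away from zero. This proves (A3). $\square$

### 4.4 Proof of Theorem 2

a) Let $M$ be the stochastic exponential of $\int\nabla\log\omega(X_t)\cdot A_t^{1/2}dW_t$. It is a martingale, since the integrand is bounded. By Itô's formula,
$$D_t\,\omega(X_t)=\omega(x_0)\,M_t\exp\Big(-\int_0^t\tilde R_v\,dv\Big),\qquad\tilde R_t=R_t-\frac{\frac12A_t:\nabla^2\omega+B_t\cdot\nabla\omega}{\omega}(X_t).$$
Under $\tilde{\mathbf P}=M_T\cdot\mathbf P$ the process $X$ has drift $B_t+A_t\nabla\log\omega(X_t)$. So (4) holds for the transformed market and the transformed model with $C\varepsilon$ in place of $\varepsilon$.

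The transformed model price is $u/\omega$. Hence $\tau$ is unchanged and (A4) holds. Expected discounted payoffs are divided by $\omega(x_0)$. Since $\omega\ge1$, we have $M_T\ge c$, and so $\tilde{\mathbf E}|\sigma-\tau|\ge c\,\mathbf E|\sigma-\tau|$. The assertion follows from Lemma 6 and Theorem 1.

b) Condition on $\hat a_n$ and put $\varepsilon_n=\sup_x|\hat a_n(x)-a(x)|$. The true market satisfies (4) with respect to the estimated model, with error $C\varepsilon_n$. By (20), applied after the change of numeraire, the estimated price differs from $V=u(T,x_0)$ by at most $C\varepsilon_n$. So for $\varepsilon_n\le c$ it exceeds $g(x_0)$ by at least $(u(T,x_0)-g(x_0))/2$, and a) applies with uniform constants. For $\varepsilon_n>c$ the loss is at most $V\le V\varepsilon_n^2/c^2$.

c) In this part the constants may depend on all parameters of the model. The exercise region of the put is $\{x\le\beta(s)\}$. The function $\beta$ is nonincreasing and continuously differentiable on $(0,\infty)$, and $\beta(s)<\beta(0+)=\log K$ (Peskir and Shiryaev (2006), Section 25, and Chen and Chadam (2007)). Hence $\beta'$ is negative somewhere in $(0,T)$, and there are $0<s_1<s_2<T$ with
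$$\beta(s)-\beta((1+\varepsilon)s)\ge c\,\varepsilon\qquad(s_1\le s\le s_2)$$
for all small $\varepsilon$.

For $\beta(s)<x<\log K$ we have
$$\tfrac12a\,\partial_x^2w+b\,\partial_xw=rK+rw+\theta\ge rK,$$
and $w=\partial_xw=0$ at $x=\beta(s)$. Integrating twice gives $w(s,x)\ge c(x-\beta(s))^2$ on this interval.

Let $u_\varepsilon$ be the price function of the true market. The put price is nonincreasing in the interest rate, because the discounted payoff is $(Ke^{-rt}-e^{-rt}S_t)^+$ and the law of $(e^{-rt}S_t)$ does not depend on $r$. Multiplying both rate and variance by $1+\varepsilon$ only changes the clock. Thus $u_\varepsilon(s,x)\ge u((1+\varepsilon)s,x)$.

A holder who continues optimally from $\tau$ on gains $(u_\varepsilon-g)(T-\tau,X_\tau)$. On $\{\tau<T\}$ we have $X_\tau=\beta(T-\tau)$. Therefore
$$V-\mathbf E\,G_\tau\ge\mathbf E\big\{e^{-r\tau}w\big((1+\varepsilon)(T-\tau),X_\tau\big)\big\}\ge c\,\varepsilon^2\,\mathbf P\{s_1\le T-\tau\le s_2\}.$$
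The last event contains all paths which stay strictly above the boundary up to time $T-s_2$ and are strictly below it at time $T-s_1$. Since $x_0>\beta(T)$, this is a nonempty open set of paths, and it has positive probability for $\varepsilon=0$. By weak convergence its probability stays bounded away from zero as $\varepsilon\to0$. $\square$
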